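# Causal reasoning in difference graphs under arbitrary hidden confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A difference graph records which direct effects differ between two populations and is silent about everything they share. Existing identification results for these graphs exclude hidden confounding. This paper gives a complete identification theory for linear models in which hidden confounding is arbitrary but the same in both populations. Neither the causal graphs nor their shared ordering is assumed known. The main theorem is a necessary and sufficient condition for the generic identifiability of any polynomial in the path coefficients of the two populations. It yields graphical criteria for all path-specific effects and their changes. For total and direct effects and their changes, the criteria reduce to bipartite matching and can be checked in polynomial time.

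## 1 Introduction

An epidemiologist comparing two populations may know which mechanisms a drug or a policy has altered, while knowing little about the rest of the system. Difference graphs encode this kind of knowledge, and several methods learn them from data (Wang et al., 2018; Ghoshal and Honorio, 2019; Chen et al., 2023; Malik et al., 2024; Bystrova and Devijver, 2026).

Assaad (2024) began the study of causal reasoning with these graphs, giving conditions under which one adjustment set is valid in every compatible model. That work assumes that all common causes are measured, and it leaves hidden confounding and path-specific effects open. Hidden confounding is a central obstacle here, since an analyst who cannot describe the shared part of a system can hardly certify that all of it was observed.

This paper settles both questions for linear models with a shared ordering and stable confounding. Every pair of variables may be confounded, with any strength, so that a single population identifies no nontrivial effect. Theorem 1 characterizes the identifiable quantities among all polynomials in the path coefficients. Its proof shows that the models reproducing the data form affine families, indexed by orderings, and that these families are linked by intersections. A derivative condition therefore decides identifiability globally, even though the ordering is unknown. Theorem 2 turns this condition into graphical criteria for every path-specific effect and change. Theorem 3 gives polynomial-time criteria for total and direct effects and changes. Some total effects that admit no common back-door set turn out to be identifiable under arbitrary stable confounding.

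Section 2 sets up the problem and Section 3 proves the general theorem. Section 4 treats mediation, and Section 5 treats total and direct effects. Section 6 discusses related work and Section 7 concludes. Variables are written in uppercase and sets in blackboard bold.

## 2 Difference graphs, stable confounding, and causal quantities

Let $\mathbb V$ be a set of $n$ observed variables, collected in a vector $V$. Population $i\in\{1,2\}$ follows a linear structural causal model (SCM)

$$V=B^iV+U^i .$$

The entry $B^i_{YX}$ is the direct effect of $X$ on $Y$, and the nonzero entries form a directed acyclic graph (DAG) $\mathcal G^i$. The covariance matrix of $U^i$ is positive definite. Write

$$A^i=I-B^i,\qquad M^i=(A^i)^{-1},\qquad \Delta=B^2-B^1 ,$$

and let $e_W$ be the coordinate vector of $W$.

**Definition 1 (Difference graph).** The difference graph $\mathcal D$ has an edge $X\to Y$ iff $\Delta_{YX}\neq0$. It also marks the set $\mathbb L\subseteq\mathbb V$ of variables whose own noise may change. Each $L\in\mathbb L$ receives an auxiliary parent $\varepsilon_L$ with no other child.

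Without the marks, this is the graph of Wang et al. (2018) and Assaad (2024). Proposition 1 covers the case where the marks are unavailable. Parents and children always refer to $\mathcal D$. The set of all vertices, auxiliary or not, that lie outside $Pa(W)$ is denoted by $\mathbb J_W$.

**Assumption 1 (Stable confounding).** In distribution, $U^i=H+\varepsilon^i$. The vector $H$ has an arbitrary law, the same in both populations. The vector $\varepsilon^i$ is independent of $H$, has independent coordinates, and vanishes outside $\mathbb L$.

Independent exogenous variables are a special case. More generally, take a larger linear system with independent noises in which no changed edge or changed noise involves a hidden variable. Substituting out the hidden variables gives Assumption 1.

Let $\prec$ be a known strict partial order on $\mathbb V$ that contains the edges of $\mathcal D$ between observed variables. By default it is the ancestor relation of $\mathcal D$, but it may include temporal knowledge. An ordering $\sigma$ is *admissible* if it extends $\prec$, and $\mathbb S_\sigma(W)$ is the set of vertices before $W$ in $\sigma$.

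**Assumption 2 (Shared ordering).** Some admissible ordering is topological for both $\mathcal G^1$ and $\mathcal G^2$.

A pair of SCMs is *compatible* if it has difference graph $\mathcal D$ and satisfies both assumptions. Let $\Theta_\sigma$ be the linear space of pairs $(B^1,B^2)$ that are strictly lower triangular in $\sigma$ and whose difference vanishes outside $\mathcal D$. A *causal quantity* is a polynomial $Q(B^1,B^2)$. Direct, total and path-specific effects are causal quantities, and so are their changes.

As with instrumental variables, identification can fail through accidental cancellations. Fix $\mathcal G^1$, $\mathcal G^2$ and the cross-cumulants of $H$, meaning those that involve at least two distinct coordinates. The *free parameters* are then:

- the path coefficients, constrained to agree across populations outside $\mathcal D$;
- marginal cumulants of the exogenous variables, constrained to agree outside $\mathbb L$. If $\mathbb L=\emptyset$, these are the variances. Otherwise they are the cumulants of the odd orders $3,5,\dots,2n^2+1$, which are assumed to exist.

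A statement holds *generically* if, for every such fixed choice, it holds for all compatible pairs whose free parameters avoid a Lebesgue null set. Thus sparse graphs and sparse confounding are never treated as exceptional. Gaussian models are covered when $\mathbb L=\emptyset$.

**Definition 2 (Identifiability).** A causal quantity $Q$ is *identifiable in $\mathcal D$* if, generically, every compatible pair with the same two observed distributions as the true pair has the same value of $Q$.

The competing pair is arbitrary. It may have other DAGs, another ordering, other confounding and non-generic parameters.

The criteria rest on one graphical notion. Let $\nu(\mathbb S,\mathbb J)$ be the largest number of vertices of $\mathbb S$ that can be assigned distinct parents in $\mathbb J$. This is the size of a maximum bipartite matching.

**Definition 3 (Absorbable vertices).** For $\mathbb S\subseteq\mathbb V\setminus\{W\}$, the set of vertices *absorbable by $W$ in $\mathbb S$* is

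$$\mathbb K(W,\mathbb S)=\{K\in\mathbb S:\ \nu(\mathbb S\setminus\{K\},\mathbb J_W)=\nu(\mathbb S,\mathbb J_W)\}.$$

A vertex of $\mathbb S$ without parents is always absorbable. A vertex that is the only child of one of its parents never is.

To interpret the definition, let $\Gamma=[\,\Delta\mid I_{\mathbb V,\mathbb L}\,]$, with the last columns indexed by the auxiliary vertices. Distinct matchings contribute distinct monomials to a minor. Hence

$$\operatorname{rank}\Gamma_{\mathbb S,\mathbb J}\le\nu(\mathbb S,\mathbb J), \tag{1}$$

with equality for almost every $\Delta$ supported on $\mathcal D$ (Edmonds, 1967).

Call $(\Delta,c)$ a *dependency for $(W,\mathbb S)$* if $\Delta$ vanishes outside $\mathcal D$, equality holds in (1) for $\mathbb J=\mathbb J_W$, and the row vector $c$ satisfies $c\,\Gamma_{\mathbb S,\mathbb J_W}=0$. Vectors indexed by $\mathbb S$ are extended by zeros when needed. A row takes part in a linear relation iff deleting it preserves the rank, so (1) gives:

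**(F)** In every dependency, $c$ vanishes outside $\mathbb K(W,\mathbb S)$. For almost every $\Delta$, some dependency has $c_K\ne0$ for all $K\in\mathbb K(W,\mathbb S)$. Moreover, $\mathbb K(W,\mathbb S)$ can only grow when $\mathbb S$ grows.

**Problem.** Given $\mathcal D$, with both causal DAGs and the confounding unknown, which causal quantities are identifiable?

## 3 Identification of arbitrary causal quantities

If $K$ precedes $W$, one can subtract $tU_K$ from the exogenous term of $W$ and add the equal quantity $tA^i_{K\cdot}V$ to its structural part. This changes neither observed distribution. Let $\partial_{WK}Q$ be the derivative of $Q$ at $t=0$ along the corresponding move

$$B^i_{W\cdot}\ \longmapsto\ B^i_{W\cdot}+tA^i_{K\cdot}\qquad(i=1,2).$$

**Theorem 1.** *Under Assumptions 1 and 2, a causal quantity $Q$ is identifiable in $\mathcal D$ iff:*

**A.** *For every admissible $\sigma$, every $W\in\mathbb V$, every dependency $(\Delta,c)$ for $(W,\mathbb S_\sigma(W))$ and every $B$ strictly lower triangular in $\sigma$,*

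$$\sum_K c_K\,\partial_{WK}Q(B,B+\Delta)=0 .$$

*Furthermore, if $\mathbb L=\emptyset$, then generically the two covariance matrices suffice. Polynomially many arithmetic operations and comparisons produce from them one coefficient pair at which every identifiable quantity takes its true value.*

*Proof.* Lemma 3.5 gives sufficiency and Lemma 3.6 gives necessity. The procedure is given in Lemmas 3.1 and 3.4, and Lemma 3.5 shows that its output has the stated property. ∎

Condition A treats each ordering separately. So if $Q$ would be identifiable whichever admissible ordering were revealed, it is identifiable with none revealed. The analogous statement fails for unconfounded Gaussian models, where a known ordering identifies everything but different orderings can give different answers.

The proof revolves around the matrices

$$T=M^2A^1=I+M^2\Delta,\qquad N=M^2\Gamma=[\,T-I\mid M^2_{\mathbb V,\mathbb L}\,].$$

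When $\mathbb L=\emptyset$, $T$ maps the values of an individual in population 1 to the values that individual would have in population 2. The first two lemmas show that the data determine $N$. Objects with a tilde belong to a competing pair.

**Lemma 3.1.** *Let $\mathbb L=\emptyset$. Generically, every compatible pair with the true covariance matrices $\Sigma^1,\Sigma^2$ has $\tilde T=T$, and $T$ can be computed from these matrices in polynomially many operations.*

*Proof.* With $\Omega=\operatorname{Cov}(H)$, we have $\Sigma^i=M^i\Omega (M^i)^\top$ and therefore $\Sigma^2=T\Sigma^1T^\top$. Call $\mathbb S$ *balanced* if $\det\Sigma^1_{\mathbb S,\mathbb S}=\det\Sigma^2_{\mathbb S,\mathbb S}$, and write $\bar{\mathbb S}=\mathbb V\setminus\mathbb S$. The matrices $T$ and $M^i$ are unit triangular in the true ordering, so all their principal minors equal one. Hence $T_{\mathbb S,\bar{\mathbb S}}=0$ implies that $\mathbb S$ is balanced.

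The converse holds generically. The difference of the two determinants is a polynomial in the free parameters. If it is not the zero polynomial, $\mathbb S$ is generically unbalanced. Suppose it is the zero polynomial. By the Cauchy–Binet formula, its part of degree $|\mathbb S|$ in the variances is

$$\sum_{|\mathbb J|=|\mathbb S|}\Big[(\det M^1_{\mathbb S,\mathbb J})^2-(\det M^2_{\mathbb S,\mathbb J})^2\Big]\prod_{Z\in\mathbb J}\Omega_{ZZ},$$

so every bracket vanishes identically. The identity $M^iA^i=I$ gives

$$P^i:=(M^i_{\mathbb S,\mathbb S})^{-1}M^i_{\mathbb S,\bar{\mathbb S}}=B^i_{\mathbb S,\bar{\mathbb S}}\,(I-B^i_{\bar{\mathbb S},\bar{\mathbb S}})^{-1}.$$

By Cramer's rule, each entry of $P^i$ is one of the minors above, up to sign. Corresponding entries of $P^1$ and $P^2$ thus have equal squares. The last expression shows that they are nonnegative when all free path coefficients are positive. So $P^1=P^2$ on an open set, and hence identically. It follows that $M^2_{\mathbb S\cdot}=EM^1_{\mathbb S\cdot}$ for a square matrix $E$. Then $T_{\mathbb S\cdot}=EI_{\mathbb S\cdot}$, which gives $T_{\mathbb S,\bar{\mathbb S}}=0$.

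Now take any ordering whose initial segments are all balanced. By the converse, $T$ is unit lower triangular in it. In this ordering, factor $\Sigma^i=R^i\Lambda^i(R^i)^\top$ with $R^i$ unit lower triangular and $\Lambda^i$ diagonal. Uniqueness of this factorization gives

$$T=R^2(R^1)^{-1}.$$

For a competing pair, $\tilde T$ is unit lower triangular in the competing ordering and $\Sigma^2=\tilde T\Sigma^1\tilde T^\top$. That ordering therefore has balanced initial segments, and $\tilde T$ obeys the same formula. So $\tilde T=T$.

Finally, a suitable ordering can be built greedily. If $\mathbb S\neq\mathbb V$ is balanced, adding the first vertex of the true ordering outside $\mathbb S$ preserves the property $T_{\mathbb S,\bar{\mathbb S}}=0$. Some one-vertex extension is thus always balanced. ∎

**Lemma 3.2.** *Let $\mathbb L\ne\emptyset$. Generically, every compatible pair with the true distributions has $\tilde N=N$.*

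*Proof.* Put $C^i=\tilde A^iM^i$, so that $\tilde U^i$ has the law of $C^iU^i$. It suffices to show that

$$C^1=C^2\quad\text{and}\quad C^1e_L=e_L\ \text{ for all }L\in\mathbb L, \tag{2}$$

since then $\tilde T=T$ and $\tilde M^2e_L=M^2e_L$.

Let $\mathcal E_m$ be the span of the tensors $e_L^{\otimes m}$ for $L\in\mathbb L$. Assumption 1 for the competitor forces the cumulant tensors of order $m$ to satisfy

$$\kappa_m(C^1U^1)-\kappa_m(C^2U^2)\in\mathcal E_m . \tag{3}$$

Let $u_W$ and $v_W$ be the columns of $C^1$ and $C^2$. The left side of (3) is affine in the free cumulants of order $m$. Their coefficients are $u_W^{\otimes m}-v_W^{\otimes m}$ for $W\notin\mathbb L$, and $u_L^{\otimes m}$ and $-v_L^{\otimes m}$ for $L\in\mathbb L$.

Suppose all these coefficients lie in $\mathcal E_m$ for some odd $m\ge3$. Then $u_L=\lambda_Le_{\tau(L)}$ with $\tau(L)\in\mathbb L$. Since $C^1$ is invertible, $\tau$ is a permutation and $\lambda_L\ne0$. From $M^1e_L=\lambda_L\tilde M^1e_{\tau(L)}$ we get $M^1_{\tau(L),L}=\lambda_L$. So $\tau(L)$ never precedes $L$ in the true ordering. This forces $\tau$ to be the identity and $\lambda_L=1$. Likewise $v_L=e_L$.

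For $W\notin\mathbb L$, invertibility now gives a nonzero entry of $u_W$ at some $Z\notin\mathbb L$. The entry $(Z,\dots,Z)$ of $u_W^{\otimes m}-v_W^{\otimes m}$ shows that $u_W$ and $v_W$ agree at $Z$. The entries $(Z,\dots,Z,Z')$ then show that they agree everywhere. So (2) holds.

Consequently, for a competitor violating (2), each of the $n^2$ odd orders confines its own block of free cumulants to a proper, possibly empty, affine subspace. Together these constraints have codimension at least $n^2$. For fixed true coefficients, the coefficient pairs violating (2) form a semialgebraic set of dimension at most $n(n-1)<n^2$. The cumulant values for which one of them satisfies (3) at all these orders therefore form a semialgebraic set of positive codimension. The exceptional set is also jointly semialgebraic in all free parameters, so it is null by Fubini's theorem. ∎

Fix a true compatible pair. For admissible $\sigma$, let $\mathcal F_\sigma$ be the set of points of $\Theta_\sigma$ with $\tilde N=N$. The next lemma describes this set by linear equations, with a separate system for each row.

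**Lemma 3.3.** *A pair $(\tilde B^1,\tilde B^2)$ lies in $\mathcal F_\sigma$ iff $\tilde A^2$ is unit lower triangular in $\sigma$, $\tilde A^1=\tilde A^2T$, and*

$$\tilde A^2_{W\cdot}\,N_{\mathbb V,\mathbb J_W}=0\qquad\text{for every }W\in\mathbb V. \tag{4}$$

*Every such point reproduces both true distributions with exogenous variables satisfying Assumption 1.*

*Proof.* The conditions are necessary because $\tilde A^2\tilde T=\tilde A^1$ and $\tilde A^2\tilde N=\tilde\Gamma$.

Conversely, assume them. By (4), the matrix $\tilde\Delta=\tilde A^2(T-I)$ vanishes outside $\mathcal D$. Hence $\tilde A^1=\tilde A^2+\tilde\Delta$ is unit lower triangular in $\sigma$, and $\tilde T=T$. For $L\in\mathbb L$, (4) says that $\tilde A^2M^2e_L=\lambda e_L$ for some $\lambda$, that is, $M^2e_L=\lambda\tilde M^2e_L$. Comparing entry $L$ gives $\lambda=1$. Thus $\tilde N=N$.

For the last claim, the matrix $C=\tilde A^2M^2$ satisfies $\tilde A^i=CA^i$ and $Ce_L=e_L$. Take $\tilde U^i=CU^i=CH+\varepsilon^i$. ∎

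Exponentially many of the affine spaces $\mathcal F_\sigma$ may be nonempty. The following lemma links them together.

**Lemma 3.4.** *Any two nonempty spaces $\mathcal F_\sigma$ and $\mathcal F_{\sigma'}$ are joined by a finite sequence of such spaces in which consecutive members intersect. A point of their union can be found from $N$ in polynomially many operations.*

*Proof.* Say that $W$ *can follow* $\mathbb S$ if $\mathbb S$ contains every $Z\prec W$ and $N_{W,\mathbb J_W}$ lies in the row space of $N_{\mathbb S,\mathbb J_W}$. This property persists when $\mathbb S$ grows. By Lemma 3.3, $\sigma$ is admissible with $\mathcal F_\sigma\neq\emptyset$ iff every $W$ can follow $\mathbb S_\sigma(W)$. Call such an ordering *feasible*.

Let two feasible orderings $\sigma$ and $\sigma'$ first differ at a position where $\sigma'$ has $W$. Move $W$ to that position in $\sigma$ by adjacent swaps. Every intermediate ordering is feasible, because the predecessors of $W$ still include the common initial segment and the other vertices only gain predecessors. Repeating this step transforms $\sigma$ into $\sigma'$.

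If two feasible orderings differ by one adjacent swap, the two predecessor sets of each vertex are nested. Solving (4) for each row with the smaller set gives a point in both spaces.

To find a point, repeatedly append any vertex that can follow those already placed, and solve (4) for its row. The first unplaced vertex of the true ordering always qualifies, so the procedure never gets stuck. ∎

Competitors need not be generic, so it remains to show that Condition A applies at every one of them.

**Lemma 3.5.** *Generically, every $Q$ satisfying Condition A is constant on $\bigcup_\sigma\mathcal F_\sigma$. In particular, such a $Q$ is identifiable.*

*Proof.* Multiply all true path coefficients by $t$. Since $M^2=I+O(t)$, any minor of $N$ becomes $t^k(\gamma+O(t))$. Here $\gamma$ is the corresponding minor of $\Gamma$ and $k$ is the number of its non-auxiliary columns. As the free coefficients vary, $\Delta$ ranges over all matrices supported on $\mathcal D$. By the equality case of (1), generically

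$$\operatorname{rank}N_{\mathbb S,\mathbb J}\ge\nu(\mathbb S,\mathbb J)\qquad\text{for all }\mathbb S,\mathbb J. \tag{5}$$

Take any point of $\mathcal F_\sigma$ and any $W$, and put $\mathbb S=\mathbb S_\sigma(W)$. As $\mathbb S$ is an initial segment, $\tilde\Gamma_{\mathbb S\cdot}=\tilde A^2_{\mathbb S,\mathbb S}N_{\mathbb S\cdot}$. By (1) and (5), $\tilde\Gamma_{\mathbb S,\mathbb J_W}$ has rank exactly $\nu(\mathbb S,\mathbb J_W)$.

By Lemma 3.3, the directions of $\mathcal F_\sigma$ are spanned by single-row directions. The ones for row $W$ add $sT$ to $\tilde B^1_{W\cdot}$ and $s$ to $\tilde B^2_{W\cdot}$, where $s$ is supported on $\mathbb S$ and $sN_{\mathbb V,\mathbb J_W}=0$. The vector $c=s\tilde M^2$ is also supported on $\mathbb S$, and

$$sT=c\tilde A^1,\qquad s=c\tilde A^2,\qquad c\,\tilde\Gamma_{\mathbb S,\mathbb J_W}=0 .$$

So $(\tilde\Delta,c)$ is a dependency, and the derivative of $Q$ in this direction is $\sum_Kc_K\partial_{WK}Q=0$. Thus $Q$ is constant on each $\mathcal F_\sigma$, and by Lemma 3.4 on their union. By Lemmas 3.1 and 3.2, this union generically contains the coefficients of every competitor. ∎

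**Lemma 3.6.** *If Condition A fails, then $Q$ is not identifiable.*

*Proof.* Suppose it fails for $\sigma$ and $W$, and put $\mathbb S=\mathbb S_\sigma(W)$. Append the column $(\partial_{WK}Q)_{K\in\mathbb S}$ to $\Gamma_{\mathbb S,\mathbb J_W}$. The resulting matrix has rank $\nu(\mathbb S,\mathbb J_W)+1$ at one point of $\Theta_\sigma$, and hence at almost every point. By (1), almost every point therefore admits a vector $c$ with

$$c\,\Gamma_{\mathbb S,\mathbb J_W}=0\qquad\text{and}\qquad\sum_Kc_K\partial_{WK}Q\ne0 .$$

Almost every point also has two complete DAGs and difference graph exactly $\mathcal D$.

Take such a point as the truth, with any exogenous laws satisfying Assumption 1. By Lemma 3.3, replacing $B^i_{W\cdot}$ by $B^i_{W\cdot}+tcA^i$ stays in $\mathcal F_\sigma$ and preserves both distributions. For small $t\neq0$, it also preserves $\mathcal D$ and changes $Q$. Independent exogenous variables realize a set of marginal cumulants with nonempty interior, so identification fails on a set of free parameters of positive measure. ∎

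The marks are not needed when the changes leave ancestor relations intact, as happens when they only alter the strength of existing edges.

**Proposition 1.** *Suppose $\mathbb L$ is unknown, so that the true and competing pairs may satisfy Assumption 1 with different sets. Suppose the two true DAGs have the same ancestor relation, and use the odd-order cumulants as free parameters. Then $Q$ is identifiable iff it satisfies Condition A for the unmarked graph.*

*Proof.* Necessity follows from the construction in Lemma 3.6 with unchanged noise. For sufficiency, it is enough to show that $C^1=C^2$ generically. Then $\tilde T=T$, and the constancy proved in Lemma 3.5 applies to the unmarked graph.

Repeat the dimension count of Lemma 3.2, taking $\mathcal E_m$ to be the space of all diagonal tensors. Generically, each competitor has an odd $m\geq3$ for which every $u_W^{\otimes m}-v_W^{\otimes m}$ is diagonal. Suppose one of $u_W,v_W$ is nonzero at two positions $Z,Z'$. The entries $(Z,\dots,Z,Z')$ and $(Z,\dots,Z,Z',Z')$ show that the two vectors are proportional on these positions, with a factor whose $m$th power is one. They therefore agree there, and the entries $(Z,\dots,Z,Z'')$ give $u_W=v_W$.

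Otherwise $u_W=\alpha e_Z$ and $v_W=\beta e_{Z'}$. Then $M^1e_W=\alpha\tilde M^1e_Z$, so $Z$ is the first vertex of the support of $M^1e_W$ in the competing ordering. The same holds for $Z'$ and $M^2e_W$. Generically both supports consist of $W$ and its true descendants, so $Z=Z'$.

If $C^1\ne C^2$, let $W$ be the last vertex in the true ordering with $u_W\ne v_W$. Let $\mathbb I$ consist of $W$ and all later vertices. Both matrices $C^i_{\mathbb I,\mathbb I}=\tilde A^i_{\mathbb I,\mathbb I}M^i_{\mathbb I,\mathbb I}$ have determinant one, and they differ only by the factor $\beta/\alpha$ in column $W$. Hence $\alpha=\beta$, a contradiction. ∎

## 4 Mediation analysis under hidden confounding

Fix distinct $X,Y\in\mathbb V$. Since the causal DAGs are unknown, a query is specified by *routes*, which are sequences of distinct observed variables from $X$ to $Y$. For a set $\mathbb P$ of routes, let $q(B)$ be the sum over $\mathbb P$ of the products of the coefficients along each route. Then $q(B^i)$ is the *path-specific effect* in population $i$ (Pearl, 2001), and $q(B^2)-q(B^1)$ is the *path-specific change*.

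Given an admissible $\sigma$ and a vertex $W$, abbreviate $\mathbb K=\mathbb K(W,\mathbb S_\sigma(W))$. A route $p$ is *critical* if it is increasing in $\sigma$ and has a step $K\to W$ with $K\in\mathbb K$. For such a route, put

$$\eta(p)=\mathbf 1[p\in\mathbb P]-\mathbf 1[p-K\in\mathbb P],$$

where $p-K$ is $p$ with $K$ deleted. The second term is zero when $K=X$.

**Theorem 2.** *Under Assumptions 1 and 2, the path-specific effect in either population is identifiable iff, for every admissible $\sigma$ and every $W$:*

**B.** *Every critical route has $\eta(p)=0$.*

*The path-specific change is identifiable iff, for every admissible $\sigma$ and every $W$:*

**C.1** *Every critical route that uses an edge of $\mathcal D$ not incident to its vertex $K$ has $\eta(p)=0$; and*

**C.2** *for every increasing route $r$ with a step $Z\to W$, the routes $r+K$ obtained by inserting a child $K\in\mathbb K$ of $Z$ into that step all have the same value of $\eta$, and this value is zero if $Z\in Pa(W)$.*

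*Proof.* Fix $\sigma$, $W$ and a dependency $(\Delta,c)$. Only increasing routes contribute at matrices that are triangular in $\sigma$. The move defining $\partial_{WK}$ adds $t$ to $B_{WK}$ and $-tB_{KZ}$ to each $B_{WZ}$. The first part acts on routes through $K\to W$. The second turns a route through $Z\to W$ into one through $Z\to K\to W$, with a minus sign. Using (F),

$$\sum_Kc_K\,\partial_{WK}\,q(B)=g(B):=\sum_{p\text{ critical}}c_K\,\eta(p)\,m_p(B).$$

In the last sum, $K$ is the vertex before $W$ on $p$, and $m_p$ is the product over the steps of $p$ other than $K\to W$.

Define the *vertex set* of a monomial to consist of $X$, $W$, $Y$ and the endpoints of its steps. The vertex set of $m_p$ is that of $p$, so these monomials are distinct. For the effect, Condition A requires $g\equiv0$ for every dependency. By (F), this is Condition B.

For the change, Condition A requires $g(B+\Delta)=g(B)$ for all triangular $B$. A periodic polynomial is constant, so this holds iff the derivative of $g$ in the direction $\Delta$ vanishes identically. That derivative is the sum of the terms

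$$c_K\,\eta(p)\,\Delta_a\,m_p/B_a ,$$

where $p$ is critical and $a$ is a step of $m_p$ that lies in $\mathcal D$. These terms are of two kinds.

- If $a$ does not enter $K$, the vertex set of $m_p/B_a$ is that of $p$, and its degree is the size of this set minus three. The monomial determines $p$ and $a$.
- If $a$ is $Z\to K$, the vertex set is that of $r=p-K$, and the degree is its size minus two. The monomial is the product over the steps of $r$ other than $Z\to W$.

The two kinds cannot cancel each other. The derivative therefore vanishes iff every term of the first kind is zero and, for every $r$,

$$\sum_{K\in\mathbb K,\ K\text{ a child of }Z}c_K\,\Delta_{KZ}\,\eta(r+K)=0 . \tag{6}$$

Condition C.1 removes the terms of the first kind. Condition C.2 implies (6), because $\sum_Kc_K\Delta_{KZ}=0$ whenever $Z\notin Pa(W)$.

Conversely, by (F) choose a dependency with $\Delta$ nonzero on all observed edges of $\mathcal D$ and $c$ nonzero on all of $\mathbb K$. The terms of the first kind give C.1. Next perturb the entries $\Delta_{KZ}$ in (6) by small amounts $d_K$. Impose $\sum_Kc_Kd_K=0$ if $Z\notin Pa(W)$, and impose nothing otherwise. The rank stays maximal and $c$ still gives a dependency. Hence $\sum_Kc_Kd_K\,\eta(r+K)=0$ for all such $d$, which is C.2. ∎

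For example, the indirect effect through a mediator $Z$ corresponds to the routes containing $Z$. Here $\eta(p)\ne0$ requires $K\in\{X,Z\}$. This effect is therefore identifiable whenever $X$ and $Z$ each have a parent with no other child, whatever other mediators and stable confounders are present.

## 5 Identification of total and direct effects

Theorem 2 ranges over all admissible orderings. For total and direct effects, this search can be eliminated. Let $Nd(Z_1,\dots,Z_k)$ be the set of observed variables that neither equal any $Z_j$ nor come after any $Z_j$ in $\prec$. By default, these are the common non-descendants in $\mathcal D$.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for the effects of $X$ on $Y$.*

**D.1** *The total effect is identifiable iff no $W$ with $Y\not\prec W$ satisfies $X\in\mathbb K(W,Nd(W,Y))$.*

**D.2** *The total change is identifiable iff there is no vertex $W$ and edge $Z\to Z'$ of $\mathcal D$ between observed variables such that $X\in\mathbb K(W,Nd(W,Z,Y))$ and some admissible ordering has $W\le Z<Z'\le Y$.*

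**D.3** *The direct effect is identifiable iff $Y\prec X$, or $K\prec X$ for every $K\in\mathbb K(Y,Nd(Y))$.*

**D.4** *The direct change is identifiable iff $X\notin Pa(Y)$, or no child of $X$ lies in $\mathbb K(Y,Nd(Y))$.*

*Each condition can be checked in polynomial time.*

*Proof.* Suppose $W$ is the first vertex of a set $\mathbb Z$ in an admissible ordering $\sigma$. Then $\mathbb S_\sigma(W)\subseteq Nd(\mathbb Z)$. Move $Nd(\mathbb Z)$ to the front, keeping the relative order inside it and inside its complement. The new ordering is admissible, and its predecessors of $W$ are exactly $Nd(\mathbb Z)$. By the monotonicity in (F), it suffices to look for violations in orderings of this form.

For total effects, $\mathbb P$ contains all routes, so $\eta(p)\ne0$ iff $K=X$. Condition B fails iff some admissible $\sigma$ has $W\le Y$ and $X\in\mathbb K(W,\mathbb S_\sigma(W))$. An admissible ordering with $W\le Y$ exists iff $Y\not\prec W$, so taking $\mathbb Z=\{W,Y\}$ gives D.1. Condition C.2 always holds. Condition C.1 fails iff, in addition, the part of the route from $W$ to $Y$ can use an edge $Z\to Z'$ of $\mathcal D$. Taking $\mathbb Z=\{W,Z,Y\}$ gives D.2.

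For direct effects, $\mathbb P=\{(X,Y)\}$. So $\eta(p)\neq0$ iff $W=Y$ and $p$ is $(X,Y)$ or $(X,K,Y)$. Condition B fails iff some $K\in\mathbb K(Y,Nd(Y))$ can be placed with $X\le K<Y$. This is possible iff $Y\not\prec X$ and $K\not\prec X$, which gives D.3. Condition C.1 always holds. In C.2, only $r=(X,Y)$ matters, and every insertion has $\eta=-1$. This gives D.4.

Each condition involves polynomially many bipartite matchings and acyclicity checks. ∎

The table applies Theorem 3 with $\mathbb L=\emptyset$. Its last two rows are the graphs in Figures 1(h) and 1(m) of Assaad (2024).

| Edges of $\mathcal D$ | Total effect | Total change | Direct effect | Direct change |
|---|---|---|---|---|
| $X\to Y$ | no | yes | no | yes |
| $W_1\to X,\ X\to W_2,\ X\to Y$ | yes | yes | no | no |
| $W_1\to X,\ W_2\to Y,\ X\to Y$ | yes | yes | no | yes |

The last graph has no common back-door set, even without confounding. Yet the identity $T-I=M^2\Delta$ shows that the total effect in population 2 is $T_{YW_1}/T_{XW_1}$. The direct change is $T_{YX}$, although neither direct effect is identifiable.

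More generally, suppose that no vertex of $\mathcal D$ has two children. Then only parentless vertices are absorbable. Every direct change is identifiable, and so is every total effect of a variable that has a parent. This holds however many isolated vertices $\mathcal D$ contains, whereas one isolated vertex defeats the nontrivial adjustment conditions of Assaad (2024).

## 6 Related works and discussion

The closest work is Assaad (2024). It asks for an adjustment set that is valid in all compatible unconfounded models, and it also considers nonparametric models and unshared orderings. The present results are linear and generic, but they allow hidden confounding and cover every identification strategy. The discovery methods cited in the introduction are developed for unconfounded models. Lemma 3.1 builds on the use of invariant residual variances for ordering by Wang et al. (2018) and Ghoshal and Honorio (2019). The latter note that the invariance at a sink of the difference graph survives correlated noise.

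For one population with a known mixed graph, Foygel et al. (2012) give a sufficient condition and a separate necessary condition for identification from covariances. Tramontano et al. (2024) give a complete criterion for direct effects in non-Gaussian models. With several populations, Rothenhäusler et al. (2015, 2019) remove stable confounding by differencing covariances, with path coefficients held fixed. Kivva et al. (2025) use differences of higher moments for a single treatment and outcome with an invariant effect, and they also treat changes in the confounder. Lemma 3.2 combines this differencing idea with the permutation argument of Shimizu et al. (2006). Bacchiocchi and Kitagawa (2024) study stability restrictions across regimes with uncorrelated shocks and obtain conditions for local identification.

Several other ingredients have classical roots. Recovering a map between populations from a stable unobservable recalls Athey and Imbens (2006). Once $N$ and the ordering are known, equation (4) is the exclusion-restriction system of Koopmans et al. (1950), with changed edges acting as instruments. Small (2012) uses interactions with baseline covariates in this way, and Pfister and Peters (2022) give graphical conditions for identification from instruments. Here the tail of a changed edge may itself be confounded and affected by other changes. The swapping argument in Lemma 3.4 is the standard one for antimatroids (Korte et al., 1991).

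Some restriction on the confounding is unavoidable. If it may change freely, any coefficients fit the data by setting $\tilde U^i=\tilde A^iV$. Some restriction on the mechanisms is also needed. Suppose $\mathbb L=\emptyset$ and $X$ precedes $Y$, and let $x^i(H)$ be the value of $X$ in population $i$. Add $(X-x^1(H))(X-x^2(H))$ to the equation of $Y$ in both populations. This alters neither the observed distributions nor the difference between the mechanisms, but it adds a nonzero quadratic in $x$ to $E[Y\mid \mathrm{do}(x)]$.

Finally, $\mathcal D$ is taken as given and correct, and the results concern exact distributions. An efficient procedure for computing the identified values is established only when $\mathbb L=\emptyset$.

## 7 Conclusion

For linear models with a shared ordering and stable hidden confounding, this paper determines exactly which polynomial causal quantities a difference graph generically identifies. The answer covers all path-specific effects and changes, and it reduces to matching conditions for total and direct ones. Natural next steps are finite-sample inference, populations with different orderings, and confounders that are themselves affected by the change.
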